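# The Non-Clifford Cost of Decoding Symmetric Q-ary Pure-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation with quantum messages (BPQM) for symmetric $q$-ary pure-state channels uses only Clifford operations, apart from a controlled reflection at each bit node. We ask which rates remain achievable when the receiver has no non-Clifford gates. Throughout, $q$ is prime and the outputs are the canonical states built from the Gram-matrix eigenvalues. Without feed-forward, such receivers cannot exceed the accessible information of one symbol. With feed-forward, they attain a fraction $1-o(1)$ of the Holevo capacity as that capacity tends to zero at fixed $q$, which is an unbounded gain. However, they never reach capacity unless the channel is perfect or useless. At each fixed rate in an interval below capacity, reliable decoding at block length $n$ needs $\Omega(n)$ non-Clifford two-qudit gates for every code, and $O(n)$ suffice for suitable codes. For $q=2$, the stabilizer capacity lies strictly between the symbol-by-symbol and Holevo capacities at every overlap other than $0$ and $1$.

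## I. Introduction

The capacity of a classical–quantum channel is its Holevo information [1], [2]. When the outputs do not commute, reaching it requires joint measurements. Renes [3] showed how to organize such measurements as message passing for binary pure-state channels (PSCs), and Piveteau and Renes [4] proved that the resulting BPQM decoder is optimal on trees. Mandal and Pfister [5] extended BPQM to $q$-ary PSCs with a circulant Gram matrix. Their node operations have since been used to decode random LDPC codes [6] and in entanglement generation [7].

The unitaries of [5] have a notable structure. The canonical outputs form one orbit of the Pauli shift. The check node is a Clifford unitary, and the final measurement is in the computational basis. The bit node is a Clifford unitary followed by a controlled reflection, which resets the second register. Only this reflection lies outside the Clifford group. Since non-Clifford gates are expensive in a fault-tolerant receiver, it is natural to ask whether another code or decoder could avoid them. The Gottesman–Knill theorem does not decide this, because the channel outputs are non-stabilizer states that an adaptive receiver may use as a resource.

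Stabilizer measurements have been studied in state discrimination. Zhu *et al.* [8] showed, in odd dimensions, that they cannot unambiguously distinguish a pure magic state from its orthogonal complement using any number of copies. Minimum-error discrimination and assistance by magic states are treated in [9], [10]. In [11], one round of feedback lowers the non-Clifford cost of a two-state problem from linear to sublinear. These results concern specified sets of states, whereas a rate bound must hold for every codebook. To our knowledge, the rates of stabilizer receivers on PSCs have not been studied.

In this paper, we compare four rates for canonical symmetric PSCs over a prime alphabet. They are the accessible information $I_{\rm acc}$, the Holevo information $I(W)$, and the capacities $C_{\rm na}$ and $C_{\rm stab}$ of stabilizer receivers without and with feed-forward. We first show that $C_{\rm na}\le I_{\rm acc}$. We then construct an adaptive receiver with $C_{\rm stab}/I(W)\to1$ for weak signals at fixed $q$. Our main result is that $C_{\rm stab}<I(W)$ whenever the channel is neither perfect nor useless, and that closing the gap takes linearly many non-Clifford gates. Finally, we find the leading term of $\log q-C_{\rm stab}$ for nearly perfect channels. For binary channels that are neither perfect nor useless, the results give
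$$C_{\rm na}=I_{\rm acc}<C_{\rm stab}<I(W).$$

## II. Background

### A. Notation

Let $q$ be prime, identify $[q]=\{0,\dots,q-1\}$ with $\mathbb F_q$, and put $\omega=e^{2\pi\mathrm i/q}$. Logarithms are natural. The $n$-fold product of a distribution $\mu$ is $\mu^n$, and $\mathrm{wt}$ denotes Hamming weight.

The Fourier vectors are defined by $\langle z|v_j\rangle=\omega^{zj}/\sqrt q$. The Pauli operators $X|z\rangle=|z+1\rangle$ and $Z|z\rangle=\omega^z|z\rangle$ act on them as
$$X|v_j\rangle=\omega^{-j}|v_j\rangle,\qquad Z|v_j\rangle=|v_{j+1}\rangle.$$
For strings $x,j\in\mathbb F_q^n$, the symbols $X^x$ and $|v_j\rangle$ denote tensor products.

### B. Symmetric $q$-ary Pure-State Channel

A symmetric PSC $W$ is determined up to isometry by the eigen list $\lambda$ of its Gram matrix [5]. Its normalization $\mu=\lambda/q$ is a probability distribution, and the canonical outputs are
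$$|\psi_u\rangle=X^u|\psi\rangle,\qquad |\psi\rangle=\sum_{j\in[q]}\sqrt{\mu_j}\,|v_j\rangle .$$
We always use these outputs. Their overlaps are $g_u=\sum_j\mu_j\omega^{-uj}$, and their average is $\bar\rho=\sum_j\mu_j|v_j\rangle\langle v_j|$.

We call $W$ *nontrivial* if $\mu$ is neither uniform (a perfect channel) nor a point mass (a useless channel). Because $q$ is prime, a nontrivial channel satisfies
$$0<\gamma:=\max_{u\ne0}|g_u|<1.$$

### C. Information Measures

The Holevo capacity is $I(W)=H(\mu)$. Measuring in the computational basis implements the pretty good measurement (PGM) [5]. It produces an additive channel whose noise has law
$$\pi(z)=|\alpha(z)|^2,\qquad \alpha(z)=\frac1{\sqrt q}\sum_j\sqrt{\mu_j}\,\omega^{zj}.$$
Its error probability is $P_{\rm err}=1-\pi(0)$, and its capacity is $C_{\rm PGM}=\log q-H(\pi)$.

The accessible information $I_{\rm acc}$ is the largest mutual information between a uniform input symbol and a measurement of its output. The maximum is attained [12], and it equals the Holevo information only if the outputs commute [13]. Thus every nontrivial channel has
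$$C_{\rm PGM}\le I_{\rm acc}<I(W).$$
For $q=2$, it is known that $I_{\rm acc}=C_{\rm PGM}$ [14].

For a unit vector $\xi\in\mathbb C^q$, let $h(\xi)$ be the entropy of its computational-basis distribution. The next lemma is a form of Davies' reduction to covariant measurements [12].

**Lemma 1.** *The accessible information is the maximum of $\sum_yp_y(\log q-h(\xi_y))$ over ensembles $\{p_y,\xi_y\}$ that satisfy $\sum_yp_y|\langle v_j|\xi_y\rangle|^2=\mu_j$ for all $j$.*

**Lemma 2.** *Every symmetric PSC satisfies*
$$I_{\rm acc}\le4(q-1)\bigl(1-\max_j\mu_j\bigr),\qquad \log q-I(W)\le4(q-1)P_{\rm err}.$$

Both lemmas are proved in Appendix B.

### D. Stabilizer Receivers

Clifford unitaries are those that normalize the Pauli group. Stabilizer states are their images of $|0\rangle^{\otimes n}$. A *quadratic phase with matrix $\Gamma$*, where $\Gamma$ is symmetric over $\mathbb F_q$, is a unit-modulus function on $\mathbb F_q^n$ such that
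$$\chi(j+j')=\chi(j)\chi(j')\,\omega^{j^{\mathsf T}\Gamma j'}.\tag{1}$$
Up to a global phase, every stabilizer state can be written as
$$|\phi\rangle=\frac1{\sqrt{|A|}}\sum_{j\in A}\chi(j)|v_j\rangle,\tag{2}$$
with $A$ an affine subspace and $\chi$ a quadratic phase [15], [16]. The same form holds in the computational basis.

**Definition 3.** A *$t$-receiver* is a finite procedure that may add qudits in the state $|0\rangle$, apply Clifford unitaries, and measure qudits in the computational basis. On each run it may also apply at most $t$ arbitrary two-qudit unitaries. Every step and the final decision may depend arbitrarily on earlier outcomes and on private randomness.

A *stabilizer receiver* is a $0$-receiver. It is *non-adaptive* if it applies one fixed Clifford unitary to the outputs and ancillas and then measures all of them. The suprema of the rates achievable with vanishing average error by these two classes are $C_{\rm stab}$ and $C_{\rm na}$, respectively. Codes may be nonlinear.

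**Remark 4.** These capacities require a fixed realization of the outputs, since a general isometry could attach magic states to them. We use the realization on which the unitaries of [5] are defined. A cyclic shift of the eigen list amounts to applying a power of $Z$ to each output, so it does not affect the problem.

## III. Stabilizer Receivers on Symmetric PSC

### A. Receivers Without Feed-Forward

A fixed Clifford circuit can entangle the whole block and can implement any number of BPQM check nodes. Nevertheless, it gains nothing over the best single-symbol measurement.

**Theorem 5.** *Every symmetric PSC satisfies $C_{\rm PGM}\le C_{\rm na}\le I_{\rm acc}$. For $q=2$, all three are equal.*

The proof is in Appendix C.

### B. Weak Signals

The bit-node reflection erases a register. A register that holds the product of two other registers can instead be erased by a measurement and a Clifford correction. This is measurement-based uncomputation [17], [18], which was applied to unary registers in [19].

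For weak signals, erasures of this kind give the capacity to leading order. We combine them with Hadamard codes, which Guha [20] decoded optically with beam splitters. Storing a photon's position in logarithmically many qubits also appears in [21].

**Theorem 6.** *Let $\epsilon=1-\max_j\mu_j>0$ and $\ell=\log(1/\epsilon)$. If $\ell\ge1$ and $q\epsilon\ell\le1$, then*
$$C_{\rm stab}\ge\epsilon\bigl(\ell-\log\ell-\log(2q)-1\bigr).$$
*Consequently, as $\epsilon\to0$ with $q$ fixed, $C_{\rm stab}/I(W)\to1$ and $C_{\rm stab}/I_{\rm acc}\to\infty$.*

The receiver is described in Appendix D.

### C. Gain Over the PGM

Feed-forward also helps when the signal is strong. The receiver in the next theorem measures part of the block, decodes a first message, and then chooses how to measure the rest. Shor [22] used this order of operations with single-symbol measurements.

**Theorem 7.** *If $W$ is nontrivial and $\pi(z)>0$ for all $z$, then $C_{\rm stab}>C_{\rm PGM}$. In particular, $C_{\rm stab}>I_{\rm acc}$ for every nontrivial binary PSC.*

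The proof is in Appendix D.

## IV. Converse Bounds

### A. Overlaps With Stabilizer States

Write $\Psi=\psi^{\otimes n}$, and let $P_{\rm suc}$ be the average probability of correct decoding. The following lemma reduces the converse to an inequality for one stabilizer state at a time. It combines the usual strong-converse argument [23] with a counting argument like the one used for local measurements in [24].

**Lemma 8.** *Let $\sigma$ be an $n$-qudit state commuting with every $X^x$, let $K\ge0$, and let $N$ be Hermitian. Suppose that every stabilizer state $\phi$ satisfies $\langle\phi|N|\phi\rangle\ge0$ and*
$$|\langle\phi|\Psi\rangle|^2\le K\langle\phi|\sigma|\phi\rangle+\langle\phi|N|\phi\rangle.\tag{3}$$
*Then every length-$n$ code with $M$ messages and every $t$-receiver satisfy*
$$P_{\rm suc}\le q^{4t}\left(K/M+\operatorname{Tr}N\right).$$

Fix a representation (2) of each stabilizer state, and let $J\sim\mu^n$. Define
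$$\beta(\Gamma)=\sup_{\chi',\theta}\Bigl|\mathbb E\,\chi'(J)\prod_{i=1}^n\theta(J_i)\Bigr|,\qquad D(\phi)=-\log\min\{\mu^n(A),\beta(\Gamma)\}.$$
Here $\chi'$ ranges over the quadratic phases with matrix $\Gamma$, and $\theta$ ranges over unit-modulus functions on $[q]$.

We will show that outcomes with large $D$ fall short of the Holevo rate, while outcomes with small $D$ behave like outcomes of a symbol-by-symbol measurement. For $\eta>0$, let
$$|\xi_F\rangle=\sum_{j:\ \mu^n(j)\ge e^{-n(I(W)+\eta)}}\sqrt{\mu^n(j)}\,|v_j\rangle.$$

**Lemma 9.** *Every stabilizer state satisfies*
$$|\langle\phi|\xi_F\rangle|^2\le(n+1)^q\,e^{n(I(W)+\eta)-D(\phi)}\,\langle\phi|\bar\rho^{\otimes n}|\phi\rangle.$$

For $a\in[q]$, put $\chi_a(j)=\omega^{aj^2/2}$ if $q$ is odd, with division in $\mathbb F_q$. Put $\chi_a(j)=\mathrm i^{aj}$ if $q=2$. In both cases $\chi_a$ has matrix $a$. Let $\mathcal B_a$ be the orthonormal basis
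$$|a,z\rangle=\frac1{\sqrt q}\sum_j\chi_a(j)\omega^{-zj}|v_j\rangle,\qquad z\in[q].$$
Thus $\mathcal B_0$ is the computational basis. Also define
$$\delta=1-\gamma,\qquad \Delta=1-\max_{\chi\not\equiv1}\Bigl|\sum_j\mu_j\chi(j)\Bigr|,$$
where $\chi$ ranges over the quadratic phases in one variable.

Linear phases are included in this maximum, so $\Delta\le\delta$. If $\mu$ has at least $\min(q,3)$ nonzero entries, then $\Delta>0$. For $q=2$ this is immediate. For odd $q$, it holds because a nonconstant polynomial of degree at most two takes each value at most twice.

**Lemma 10.** *Let $W$ be nontrivial, and let $\phi$ be a stabilizer state with $D=D(\phi)<\infty$.*

1. *In some product basis $\mathcal B_{a_1}\otimes\cdots\otimes\mathcal B_{a_n}$, the state $\phi$ has at most $q^{14D/\delta^2}$ nonzero coefficients.*
2. *If $\Delta>0$, then in some basis $\mathcal B_a^{\otimes n}$ it has at most $\exp(50D\log^2q/\Delta^3)$ nonzero coefficients.*

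The link between bias and rank on restricted alphabets is studied by Gowers and Karam [25], and the diagonal correction in our proof follows Karam [26]. Appendix E gives self-contained proofs of Lemmas 8–10.

### B. Gap to the Holevo Capacity

**Theorem 11.** *For every nontrivial symmetric PSC, there are constants $R_0<I(W)$ and $E>0$ with the following property. For all sufficiently large $n$, every length-$n$ code with $M$ messages and every $t$-receiver satisfy*
$$P_{\rm suc}\le q^{4t}\left(\frac{e^{nR_0}}M+e^{-nE}\right).\tag{4}$$
*In particular, $C_{\rm stab}<I(W)$. If $\mu$ has at least $\min(q,3)$ nonzero entries, then (4) holds, with a suitable $E>0$, for any*
$$R_0>I(W)-\frac{\Delta^3}{53\log^2q}\bigl(I(W)-I_{\rm acc}\bigr).$$

The proof is in Appendix F. Lists with two nonzero entries and odd $q$, such as the trine, need a separate phase-space argument.

**Corollary 12.** *Let $W$ and $R_0<I(W)$ be as in Theorem 11, and fix $R\in(R_0,I(W))$. Reliable communication at rate $R$ requires $\Omega(n)$ non-Clifford two-qudit gates at the receiver. It is possible with $O(n)$ such gates.*

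*Proof.* If $M\ge e^{nR}$ and $P_{\rm suc}\ge1/2$, then (4) gives
$$t\ge\frac{n\min\{R-R_0,E\}-\log4}{4\log q}.$$
For the upper bound, [1], [2] and Fano's inequality give an inner code of fixed length $m$ and a measurement whose induced classical channel has capacity above $mR$. This measurement can be implemented with ancillas and finitely many two-qudit unitaries. An outer classical code then achieves rate $R$ with $O(n)$ gates. ∎

In particular, no recompilation of a capacity-approaching BPQM decoder can reduce its non-Clifford count to $o(n)$.

### C. Nearly Perfect Channels

The constant in Theorem 11 is small. For reliable channels, a direct count gives a much stronger bound.

**Theorem 13.** *Let $W$ be a symmetric PSC. Suppose that codes of rate $R$ and lengths $n\to\infty$ are decoded by $t_n$-receivers with $t_n\le cn$, and that $P_{\rm suc}$ does not tend to zero. Then*
$$R\le C_{\rm PGM}+2P_{\rm err}\log(1+\sqrt q)+4c\log q.$$
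*Hence, as $P_{\rm err}\to0$ with $q$ fixed,*
$$\log q-C_{\rm stab}=P_{\rm err}\log(1/P_{\rm err})+O(P_{\rm err}).$$

The proof is in Appendix G. By Lemma 2, $\log q-I(W)=O(P_{\rm err})$. Stabilizer receivers therefore recover a vanishing fraction of the gap $I(W)-C_{\rm PGM}$ in this limit. In the weak-signal limit of Theorem 6, they recover almost all of it.

As an example, take $q=3$ and $\lambda=[1.6,0.7,0.7]$, which belongs to the one-parameter family simulated in [5]. Then $0.900\le C_{\rm stab}\le0.982$ nats, while $I(W)\approx1.014$ nats.

## V. Conclusion

For canonical symmetric PSCs over prime alphabets, joint Clifford measurements improve on the accessible information only when feed-forward is available. For weak signals, feed-forward recovers the Holevo capacity to leading order. On every nontrivial channel, however, rates close to capacity need a positive number of non-Clifford gates per symbol. We have not determined $C_{\rm stab}$ exactly. We also leave open whether the required number of gates per symbol stays bounded as the rate approaches capacity.

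## Appendix A: Stabilizer Preliminaries

An *information set* of an affine subspace is a set of coordinates onto which the subspace projects bijectively. Suppose that $Y\in\mathbb F_q^n$ has independent coordinates, with all one-coordinate point probabilities in $[p_-,p_+]$. If $A$ has codimension $k$, then conditioning on an information set gives
$$p_-^k\le\Pr(Y\in A)\le p_+^k.\tag{5}$$

**Lemma 14.** *The decision of a stabilizer receiver is a classical processing of a measurement $\{w_y|\phi_y\rangle\langle\phi_y|\}$, where $w_y\ge0$ and each $\phi_y$ is a stabilizer state. For a non-adaptive receiver, one may take an orthonormal basis consisting of Pauli translates of one stabilizer state.*

*Proof.* Measure all remaining qudits at the end, and let $y$ be the full record, including the random choices. The Kraus operator of branch $y$ is a row vector. Its adjoint is obtained from a basis vector by Clifford unitaries, projections of qudits onto basis states, and removal of projected qudits. Each operation takes a stabilizer state to a multiple of a stabilizer state. This proves the first claim.

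A non-adaptive receiver measures a fixed commuting group of Pauli operators on the outputs and ancillas. Its projectors are linear combinations of these operators. Taking the expectation in the ancilla state removes every term whose ancilla part is not diagonal. The output parts of the remaining terms commute. Extend them to a maximal commuting Pauli group. All measurement operators are then diagonal in its joint eigenbasis, on which the Pauli group acts transitively. ∎

**Lemma 15.** *If a $t$-receiver has decision operators $\{\Lambda_m\}$, then some stabilizer receiver has decision operators $\{\Lambda'_m\}$ with $\Lambda_m\le q^{4t}\Lambda'_m$ for all $m$.*

*Proof.* Expand a two-qudit unitary in the $q^4$ Pauli operators as $U=\sum_Pc_PP$. Then $\sum_P|c_P|^2=1$, so $\mathbb I-cc^\dagger\ge0$. Hence
$$\rho\mapsto\sum_PP\rho P^\dagger-U\rho U^\dagger$$
is completely positive. Replace each of the arbitrary gates by a uniformly random Pauli operator, and keep all other rules of the receiver. On each branch, the comparison above is used at most $t$ times and costs $q^4$ each time. Summing over the branches that decide $m$ proves the claim. ∎

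## Appendix B: Information Measures

### A. Proof of Lemma 1

It suffices to consider rank-one measurements $\{|m_y\rangle\langle m_y|\}$. Define $p_y$ and the unit vector $\xi_y$ by
$$\sqrt{p_y}\,|\xi_y\rangle=\sum_j\langle m_y|v_j\rangle\sqrt{\mu_j}\,|v_j\rangle.$$
Completeness of the measurement gives the constraint in the lemma. The joint probability of input $u$ and outcome $y$ is $p_y|\langle-u|\xi_y\rangle|^2$. The mutual information is therefore $\sum_yp_y(\log q-h(\xi_y))$.

Conversely, given such an ensemble, the operators
$$K_y=\sum_{j:\mu_j>0}\sqrt{p_y/\mu_j}\,\langle v_j|\xi_y\rangle\,|v_j\rangle\langle v_j|$$
form an instrument on the support of $\bar\rho$. They satisfy $K_y\psi_u=\sqrt{p_y}X^u\xi_y$. A subsequent computational-basis measurement attains the stated information. ∎

### B. Proof of Lemma 2

Let $\xi=\sum_jc_jv_j$ be a unit vector with $|c_{j_0}|^2=1-\epsilon$. For $k\ne0$, consider $\langle\xi|Z^k|\xi\rangle=\sum_j\bar c_{j+k}c_j$. The term $j=j_0$ has modulus at most $\sqrt\epsilon$. By Cauchy–Schwarz, so does the sum of the other terms. Bounding relative entropy by the chi-squared divergence and using Parseval's identity gives
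$$\log q-h(\xi)\le\sum_{k\ne0}|\langle\xi|Z^k|\xi\rangle|^2\le4(q-1)\epsilon.$$
Choose $j_0$ to maximize $\mu_j$, and average over the ensemble in Lemma 1. This gives the first bound. For the second, exchange the two bases and apply the same inequality to $\psi$. ∎

## Appendix C: Receivers Without Feed-Forward

### A. Proof of Theorem 5

Measuring each output in the computational basis achieves $C_{\rm PGM}$. For the upper bound, take the orthonormal basis supplied by Lemma 14.

The Fourier supports of its vectors are the cosets $A$ of one $d$-dimensional subspace. Let $S$ be an information set of this subspace. By (1), two Pauli translates with the same support differ by a linear phase, up to a constant. The basis is therefore
$$|\phi_{A,z}\rangle=q^{-d/2}\sum_{j\in A}\chi_A(j)\,\omega^{-z\cdot j_S}|v_j\rangle,\qquad z\in\mathbb F_q^S,$$
for some unit-modulus functions $\chi_A$.

On the all-zero input, the outcome $(A,Y)$ can be generated as follows. Choose $A$ with probability $\mu^n(A)$, and obtain $Y$ by measuring the $d$-qudit state
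$$|\Phi_A\rangle=\mu^n(A)^{-1/2}\sum_{j\in A}\overline{\chi_A(j)}\sqrt{\mu^n(j)}\,|v_{j_S}\rangle$$
in the computational basis. Any other input multiplies the Fourier amplitudes by a linear phase, which only translates $Y$. The information about the message is thus at most
$$d\log q-H(Y|A)\le\sum_{i\in S}\bigl(\log q-H(Y_i\mid Y_{S\setminus i},A)\bigr).$$

Given $(Y_{S\setminus i},A)$, qudit $i$ is in a pure state. The average Fourier distribution of these states is the $i$th marginal of $\mu^n$, which is $\mu$. By Lemma 1, each summand is at most $I_{\rm acc}$. Since $d\le n$, Fano's inequality gives $C_{\rm na}\le I_{\rm acc}$. ∎

## Appendix D: Receivers With Feed-Forward

### A. Proof of Theorem 6

Shift the list so that $\mu_0=1-\epsilon$. Index $m=q^d$ channel uses by $b\in\mathbb F_q^d$. Encode $s\in\mathbb F_q^d$ as $x_b=s\cdot b$. The received state is
$$\sum_j\sqrt{\mu^m(j)}\;\omega^{-\sum_bj_b(s\cdot b)}|v_j\rangle.$$
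For an integer vector $\kappa\in\{0,\dots,q-1\}^d$, write $b^\kappa=\prod_ib_i^{\kappa_i}$, with $0^0=1$, and $|\kappa|=\sum_i\kappa_i$. The receiver takes four steps.

1. Apply the linear map $j\mapsto(\sum_bj_bb^\kappa)_\kappa$ to the Fourier labels. This map is a tensor power of an invertible Vandermonde matrix, so it defines a Clifford unitary.
2. Measure register $\kappa=0$ in the Fourier basis, with result $a$. If $a=0$, output an erasure. Otherwise multiply all remaining Fourier labels by $a^{-1}$.
3. Visit the registers with $|\kappa|\ge2$ in order of nonincreasing $|\kappa|$. Write $\kappa=\kappa'+\kappa''$ with both parts nonnegative and nonzero. Measure register $\kappa$ in the computational basis, with result $z$. Apply the Clifford phase $\omega^{-zj'j''}$, where $j'$ and $j''$ are the Fourier labels of registers $\kappa'$ and $\kappa''$. These registers are still present. If they coincide, this is a one-qudit quadratic phase.
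4. Measure the $d$ remaining registers in the computational basis, and divide the result by $a$.

Fix $a\ne0$. Consider the component of the received state in which exactly one Fourier label is nonzero and equals $a$. Its squared norm is $m\mu_a\mu_0^{m-1}$. After step 2, it is proportional to
$$\sum_b\omega^{-a\,s\cdot b}\bigotimes_{\kappa\ne0}|v_{b^\kappa}\rangle.$$
Each measurement in step 3 multiplies the term $b$ by $q^{-1/2}\omega^{zb^\kappa}$. The correction cancels this phase, because $b^\kappa=b^{\kappa'}b^{\kappa''}$. The final normalized state is
$$m^{-1/2}\sum_b\omega^{-a\,s\cdot b}|v_b\rangle=|as\rangle.$$

This component is thus decoded with certainty. It is an eigenvector, with eigenvalue one, of the operator for correct decoding given $a$. The orthogonal components can therefore only add to the success probability. Summing over $a\ne0$ gives
$$\Pr(\text{correct})\ge m\epsilon(1-\epsilon)^{m-1}.$$
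Moreover, $\Pr(a\ne0)\le m\epsilon$, and this probability does not depend on $s$. Apply Fano's inequality conditionally on $a\ne0$, with $s$ uniform. An outer classical code then gives
$$C_{\rm stab}\ge\frac{\Pr(\text{correct})\log m-\Pr(a\ne0)\log2}{m}\ge\epsilon\bigl((1-m\epsilon)\log m-\log2\bigr).$$

Take $m$ to be the largest power of $q$ not exceeding $1/(\epsilon\ell)$. Then $\log m\ge\ell-\log\ell-\log q$ and $m\epsilon\log m\le1$. This proves the bound. The two limits follow from $C_{\rm stab}\le H(\mu)\le\epsilon(\ell+1+\log q)$ and Lemma 2. ∎

### B. Proof of Theorem 7

Again index $m=q^d$ uses by $b\in\mathbb F_q^d$. Choose an invertible linear map $T:\mathbb F_q^m\to\mathbb F_q^{m-d}\times\mathbb F_q^d$ that sends $(s\cdot b)_b$ to $(0,s)$. For an input $x$, write $Tx=(x',x'')$. For $e\sim\pi^m$, write $Te=(e',e'')$.

The receiver applies the Clifford unitary $|z\rangle\mapsto|Tz\rangle$ and measures the first $m-d$ qudits. The result is $x'+e'$. The other qudits are left in the state $X^{x''}\Phi_{e'}$, where
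$$\langle e''|\Phi_{e'}\rangle\ \propto\ \prod_b\alpha(e_b),\qquad e=T^{-1}(e',e'').$$

Across many blocks, encode $x'$ and $x''$ with independent outer codes. The first code can have any rate below $(m-d)\log q-H(e')$ per block. Decoding it reveals $e'$ in all blocks with probability tending to one. The receiver can then choose its remaining measurements according to $e'$.

If it always uses the computational basis, the second code achieves $d\log q-H(e''|e')$. The two rates sum to exactly $mC_{\rm PGM}$. It is therefore enough to find one value of $e'$, of positive probability, for which another stabilizer measurement gives more information about a uniform $x''$.

Let $z_0$ minimize $|\alpha(z)|$, and let $(e'_*,e''_*)$ be the image under $T$ of the constant word $z_0$. The value $e'_*$ has positive probability. For $s\ne0$, the word $(z_0+s\cdot b)_b$ contains each symbol $q^{d-1}$ times. With $w=x''+e''_*$, the remaining state is consequently, up to a phase,
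$$\frac{\sqrt m\,|v_0\rangle^{\otimes d}-(1-\nu)|w\rangle}{\sqrt{m-1+|\nu|^2}},\qquad \nu=\left(\frac{\alpha(z_0)^q}{\prod_z\alpha(z)}\right)^{q^{d-1}}.$$
Since $q$ is prime and $\mu$ is not a point mass, $|\alpha(z)|<\alpha(0)$ for $z\ne0$. Thus $|\nu|<1$, and $\nu\to0$ as $d\to\infty$.

Each computational-basis outcome has probability at most $1/(m-1)$. That measurement therefore yields at most $\log\frac m{m-1}\le\frac1{m-1}$ nats.

Instead, measure the first qudit in the Fourier basis and the others in the computational basis. The Fourier outcome is nonzero with probability at least $(1-1/q)|1-\nu|^2/m$, independently of $w$. In that event, the other outcomes reveal $d-1$ coordinates of $w$ exactly. The information is at least
$$\frac{(1-1/q)|1-\nu|^2(d-1)\log q}{m},$$
which exceeds $1/(m-1)$ for large $d$.

For a nontrivial binary channel, $\alpha(1)=(\sqrt{\mu_0}-\sqrt{\mu_1})/\sqrt2\ne0$ and $I_{\rm acc}=C_{\rm PGM}$. This gives the last claim. ∎

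## Appendix E: Overlap Bounds

### A. Proof of Lemma 8

By Lemma 15, it suffices to treat $t=0$. Use the measurement of Lemma 14. Let $x_m$ be the codewords, and let $Y_m$ be the set of records decoded as $m$. Apply (3) to the stabilizer state $X^{-x_m}\phi_y$ for each $y\in Y_m$. This gives
$$P_{\rm suc}\le\frac KM\sum_yw_y\langle\phi_y|\sigma|\phi_y\rangle+\frac1M\sum_m\sum_{y\in Y_m}w_y\langle\phi_y|X^{x_m}NX^{-x_m}|\phi_y\rangle.$$
The terms in the last sum are nonnegative for every $y$, so we may extend it to all $y$. Completeness of the measurement then gives $K/M+\operatorname{Tr}N$. ∎

### B. Proof of Lemma 9

Let $f(j)=\mu^n(j)^{-1/2}$ on the strings retained in $\xi_F$, and let $f(j)=0$ elsewhere. Then $f$ depends only on the type of $j$, and $0\le f\le f_0:=e^{n(I(W)+\eta)/2}$. We have
$$\langle\phi|\xi_F\rangle=|A|^{-1/2}\,\Sigma,\qquad \Sigma=\mathbb E\bigl[\mathbf 1_A(J)\overline{\chi(J)}f(J)\bigr].$$
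Clearly $|\Sigma|\le f_0\,\mu^n(A)$.

For a second bound, choose $\theta(0),\dots,\theta(q-1)$ independently and uniformly on the unit circle. The indicator that $j$ has symbol counts $(n_0,\dots,n_{q-1})$ equals
$$\mathbb E_\theta\prod_l\theta(l)^{-n_l}\prod_i\theta(j_i).$$
Also, $\mathbf 1_A$ is an average of linear phases with unit-modulus coefficients. Multiplying $\chi$ by a linear phase does not change its matrix. There are at most $(n+1)^q$ types, so $|\Sigma|\le(n+1)^qf_0\,\beta(\Gamma)$.

The two bounds together give $|\Sigma|^2\le(n+1)^qf_0^2e^{-D(\phi)}\mu^n(A)$. The lemma follows because $\langle\phi|\bar\rho^{\otimes n}|\phi\rangle=\mu^n(A)/|A|$. ∎

### C. Proof of Lemma 10

*The codimension is small.* Fourier inversion gives
$$\mu_*:=\max_j\mu_j\le\frac{1+(q-1)\gamma}q\le1-\frac\delta2.$$
Let $k$ be the codimension of $A$. By (5), $e^{-D}\le\mu^n(A)\le\mu_*^k$. Hence
$$k\le2D/\delta.\tag{6}$$

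*The off-diagonal rank is small.* Let $r$ be the largest size of an invertible submatrix $B=\Gamma_{S,S'}$ with $S$ and $S'$ disjoint. We allow $r=0$.

In the expectation defining $\beta$, condition on the coordinates outside $S\cup S'$. By (1), what remains has the form
$$\mathbb E\,f_1(U)f_2(V)\,\omega^{U^{\mathsf T}BV},$$
where $|f_1|=|f_2|=1$ and $U,V\sim\mu^r$ are independent. Let $V'$ be an independent copy of $V$. By Cauchy–Schwarz in $U$, the squared modulus is at most
$$\mathbb E_{V,V'}\bigl|\mathbb E_U\,\omega^{U^{\mathsf T}B(V-V')}\bigr|\le\mathbb E\,\gamma^{\mathrm{wt}(B(V-V'))}.$$

Let $Q$ be a random set containing each row index independently with probability $\delta$. The last expression is the probability that $B(V-V')$ vanishes on $Q$. Given $Q$ and $V'$, this event restricts $V$ to an affine subspace of codimension $|Q|$. By (5), its probability is at most
$$\mathbb E\,\mu_*^{|Q|}=\bigl(1-\delta(1-\mu_*)\bigr)^r\le e^{-r\delta^2/2}.$$
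Thus $e^{-D}\le\beta(\Gamma)\le e^{-r\delta^2/4}$, and
$$r\le4D/\delta^2.\tag{7}$$

*A diagonal correction has small rank.* For $i\notin S'$, $l\notin S$ and $i\ne l$, we claim that
$$\Gamma_{i,l}=\Gamma_{i,S'}B^{-1}\Gamma_{S,l}.$$
This is automatic if $i\in S$ or $l\in S'$. Otherwise the sets $S\cup\{i\}$ and $S'\cup\{l\}$ are disjoint. Their submatrix is singular by the maximality of $r$, so its Schur complement vanishes.

For $i\notin S\cup S'$, put $a_i=\Gamma_{i,i}-\Gamma_{i,S'}B^{-1}\Gamma_{S,i}$. Put $a_i=0$ for the other indices, and let $\Gamma'=\Gamma-\operatorname{diag}(a_1,\dots,a_n)$. Deleting rows $S'$ and columns $S$ from $\Gamma'$ leaves a matrix of rank at most $r$. Therefore $\operatorname{rank}\Gamma'\le3r$.

*Small rank gives a sparse expansion.* The coefficients of $\phi$ in $\bigotimes_i\mathcal B_{a_i}$ are proportional to the Fourier coefficients of
$$F(j)=\mathbf 1_A(j)\chi(j)\prod_i\overline{\chi_{a_i}(j_i)}.$$
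Let $A_0$ be the linear subspace parallel to $A$. By (1), translation by any element of $A_0\cap\ker\Gamma'$ multiplies $F$ by a constant. The Fourier support of $F$ thus lies in one coset of $(A_0\cap\ker\Gamma')^\perp$. Hence
$$\#\{\text{nonzero coefficients}\}\le q^{\,k+\operatorname{rank}(\Gamma-\operatorname{diag}(a_1,\dots,a_n))}.\tag{8}$$
This argument applies to any choice of the $a_i$. For our choice, (6) and (7) give $k+3r\le14D/\delta^2$, which proves part 1.

*Most of the $a_i$ agree.* Assume $\Delta>0$. Take a maximal collection of disjoint pairs $\{i,l\}$ with $a_i\ne a_l$, and let $p$ be its size. All unpaired indices have a common value $a$. It follows that
$$\operatorname{rank}(\Gamma-a\mathbb I)\le3r+2p.$$

Let $\chi'$ be any quadratic phase with matrix $\Gamma$. By (8) with $k=0$ and Parseval's identity,
$$\chi'(j)=\sum_zc_z\prod_i\chi_{a_i}(j_i)\omega^{-z_ij_i},\qquad \sum_z|c_z|\le q^{3r/2}.$$
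Fix $z$ and a unit-modulus function $\theta$. The functions $f_i(j)=\chi_{a_i}(j)\omega^{-z_ij}$ and $\bar\theta$ are unit vectors in $L^2(\mu)$. If $a_i\ne a_l$, then $|\langle f_i,f_l\rangle|\le1-\Delta$, so the Gram matrix of $f_i,f_l$ has norm at most $2-\Delta$. Therefore
$$|\langle\bar\theta,f_i\rangle|\,|\langle\bar\theta,f_l\rangle|\le\tfrac12\bigl(|\langle\bar\theta,f_i\rangle|^2+|\langle\bar\theta,f_l\rangle|^2\bigr)\le1-\Delta/2.$$

Multiplying over the pairs gives $e^{-D}\le\beta(\Gamma)\le q^{3r/2}e^{-p\Delta/2}$. Hence $p\le(2D+3r\log q)/\Delta$. Using (6), (7) and $\Delta\le\delta\le1$, we obtain
$$k+3r+2p\le\frac{(18+24\log q)D}{\Delta^3}\le\frac{50D\log q}{\Delta^3}.$$
Part 2 follows from (8) with every $a_i$ replaced by $a$. ∎

## Appendix F: Proof of Theorem 11

Write $I=I(W)$. We construct $K$, $\sigma$ and $N$ for Lemma 8. In both cases below, we take
$$\sigma=\tfrac12\bigl(\bar\rho^{\otimes n}+q^{-n}\mathbb I\bigr)$$
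and use the inequality
$$|\langle\phi|\Psi\rangle|^2\le2|\langle\phi|\xi\rangle|^2+2|\langle\phi|\Psi-\xi\rangle|^2.\tag{9}$$
For fixed $\eta>0$, Hoeffding's inequality shows that $\|\Psi-\xi_F\|^2$ decays exponentially in $n$.

### A. At Least $\min(q,3)$ Nonzero Eigenvalues

Here $\Delta>0$. Put
$$x=\frac{\Delta^3(I-I_{\rm acc})}{53\log^2q}>0.$$
Since $\Delta^3\le1\le3\log^2q$, we have
$$I_{\rm acc}+50x\log^2q/\Delta^3\le I-x.\tag{10}$$

Let $\pi_a(z)=|\langle a,z|\psi\rangle|^2$. Because $X|a,z\rangle=|a,z+1\rangle$, measurement in $\mathcal B_a$ gives an additive channel with noise law $\pi_a$. Thus $\log q-H(\pi_a)\le I_{\rm acc}$.

Fix $\eta>0$. Obtain $\xi_a$ by expanding $\Psi$ in $\mathcal B_a^{\otimes n}$ and keeping the terms with $\pi_a^n(z)\le e^{-n(H(\pi_a)-\eta)}$. Each $\|\Psi-\xi_a\|^2$ also decays exponentially.

If $D(\phi)\ge xn$, then Lemma 9 gives
$$|\langle\phi|\xi_F\rangle|^2\le(n+1)^qe^{n(I-x+\eta)}\langle\phi|\bar\rho^{\otimes n}|\phi\rangle.$$
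If $D(\phi)<xn$, take $a$ from part 2 of Lemma 10. Cauchy–Schwarz and (10) give
$$|\langle\phi|\xi_a\rangle|^2\le e^{50xn\log^2q/\Delta^3}e^{-n(H(\pi_a)-\eta)}\le q^{-n}e^{n(I-x+\eta)}.$$

By (9), condition (3) holds with
$$K=4(n+1)^qe^{n(I-x+\eta)},\qquad N=2\sum_{\xi\in\{\xi_F,\xi_0,\dots,\xi_{q-1}\}}|\Psi-\xi\rangle\langle\Psi-\xi|.$$
The operator $N$ is positive and has exponentially small trace. Since $\eta$ is arbitrary, Lemma 8 proves (4) for every $R_0>I-x$.

### B. Two Nonzero Eigenvalues and Odd $q$

Shift the list so that its support is $\{j_0,-j_0\}$. Every $\chi_a$ is constant on this set, so $\pi_a=\pi$ for all $a$. Also, $\pi$ has full support, because $-1$ is not a power of $\omega$. Now $\Delta=0$, and we must control all $q^n$ product bases at once.

*Phase-space facts.* The displaced parity operators are
$$R_{u,p}|v_j\rangle=\omega^{2u(j-p)}|v_{2p-j}\rangle,\qquad (u,p)\in\mathbb F_q^2.$$
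They are Hermitian and have trace one. For $\zeta\in(\mathbb F_q^2)^n$, let $R_\zeta$ be their tensor product. We use two standard properties of the discrete Wigner function for odd $q$ [16]:

- For each stabilizer state $\phi$, the function $\zeta\mapsto\langle\phi|R_\zeta|\phi\rangle$ is the indicator of an $n$-dimensional affine subspace $L_\phi$.
- Any two stabilizer states satisfy $|\langle\phi|\phi'\rangle|^2=q^{-n}|L_\phi\cap L_{\phi'}|$.

Direct substitution shows that $R_{u,p}$ fixes $|a,z\rangle$ when $u+ap=z$. The subspace of $\bigotimes_i|a_i,z_i\rangle$ is therefore
$$L_{a,z}=\{(u,p):u_i+a_ip_i=z_i\text{ for all }i\}.$$

*A tilted distribution.* Put $\eta_0=(I-C_{\rm PGM})/2>0$. The function
$$s\mapsto-\log\sum_z\pi(z)^{1+s}-s\bigl(H(\pi)-\eta_0\bigr)$$
vanishes at zero and has derivative $\eta_0$ there. Fix $s>0$ at which its value $E_0$ is positive. Let $\tilde\pi$ be the distribution proportional to $\pi^{1+s}$.

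If $\pi^n(z)>e^{-n(H(\pi)-\eta_0)}$, then $\pi^n(z)\le e^{-nE_0}\tilde\pi^n(z)$. Consequently, every $z$ satisfies
$$\pi^n(z)\le q^{-n}e^{n(I-\eta_0)}+e^{-nE_0}\tilde\pi^n(z).\tag{11}$$

Let $m_0=\min_z\tilde\pi(z)>0$, and define
$$\varpi(u,p)=\bigl(\tilde\pi(u)-m_0\bigr)\mathbf 1\{p=0\}+\frac{m_0}q,\qquad O=\sum_{u,p}\varpi(u,p)R_{u,p}.$$
Then $\varpi$ is a probability distribution. It gives the line $u+ap=z$ mass $\tilde\pi(z)$ for every $a$. Moreover, $\operatorname{Tr}O=1$, and every stabilizer state satisfies
$$\langle\phi|O^{\otimes n}|\phi\rangle=\varpi^n(L_\phi)\ge0.$$

*States with small $D$.* Choose $x>0$ so that
$$\frac{14x}{\delta^2}\log\frac{q^2}{m_0}\le\frac12\min\{\eta_0,E_0\},$$
and put $k_n=14xn/\delta^2$. Suppose that $D(\phi)<xn$. By part 1 of Lemma 10, $\phi$ has at most $q^{k_n}$ nonzero coefficients in some basis $\bigotimes_i\mathcal B_{a_i}$. Let $z$ maximize $\pi^n$ among their indices. Cauchy–Schwarz gives
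$$|\langle\phi|\Psi\rangle|^2\le q^{k_n}\pi^n(z).\tag{12}$$

The subspaces $L_{a,z'}$ are the fibers of one linear map. By the overlap formula, $L_\phi$ meets at most $q^{k_n}$ of them, including $L_{a,z}$. Its nonempty intersections with these fibers have equal size. Hence $L_\phi\cap L_{a,z}$ has codimension at most $k_n$ in $L_{a,z}$.

Parametrize $L_{a,z}$ by $p\in\mathbb F_q^n$. Conditioned on this subspace, $\varpi^n$ is a product distribution whose one-coordinate probabilities are at least $m_0/q$. By (5),
$$\langle\phi|O^{\otimes n}|\phi\rangle\ge(m_0/q)^{k_n}\,\tilde\pi^n(z).\tag{13}$$
Combining (11)–(13) with the choice of $x$ yields
$$|\langle\phi|\Psi\rangle|^2\le q^{-n}e^{n(I-\eta_0/2)}+e^{-nE_0/2}\langle\phi|O^{\otimes n}|\phi\rangle.$$

*All states.* For $D(\phi)\ge xn$, use (9) and Lemma 9 with $\eta=x/2$. Condition (3) then holds for every stabilizer state with
$$K=4(n+1)^qe^{n(I-\min\{x,\eta_0\}/2)},\qquad N=2|\Psi-\xi_F\rangle\langle\Psi-\xi_F|+e^{-nE_0/2}O^{\otimes n}.$$
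This $N$ is nonnegative on stabilizer states and has exponentially small trace. Lemma 8 gives (4) with some $R_0<I$. The two cases cover all nontrivial lists. ∎

## Appendix G: Proof of Theorem 13

Write $P=P_{\rm err}$, fix $\eta>0$, and let
$$\mathcal T=\{z:\ \pi^n(z)\le e^{-n(H(\pi)-\eta)},\ \mathrm{wt}(z)\le n(P+\eta)\}.$$
Let $\xi$ be the projection of $\Psi$ onto the computational basis vectors indexed by $\mathcal T$. By the law of large numbers, $\|\Psi-\xi\|\to0$.

In the computational basis, a stabilizer state $\phi$ has amplitudes of modulus $q^{-d/2}$ on a $d$-dimensional affine subspace $A$. Put $x=1/(1+\sqrt q)$, so that $1+(q-1)x=\sqrt q$. Counting weight only on an information set gives
$$|A\cap\mathcal T|\le x^{-n(P+\eta)}\sum_{z\in A}x^{\mathrm{wt}(z)}\le x^{-n(P+\eta)}q^{d/2}.$$
It follows that
$$|\langle\phi|\xi\rangle|^2\le q^{-d}|A\cap\mathcal T|^2e^{-n(H(\pi)-\eta)}\le q^{-n}K,$$
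where
$$K=\exp\Bigl(n\bigl[C_{\rm PGM}+\eta+2(P+\eta)\log(1+\sqrt q)\bigr]\Bigr).$$
The same bound holds for every Pauli translate of $\xi$.

Let $\{\Lambda_m\}$ be the decision operators of the receiver, and let $x_m$ be the codewords. Since $0\le\Lambda_m\le\mathbb I$,
$$P_{\rm suc}\le\frac2M\sum_m\langle\xi|X^{-x_m}\Lambda_mX^{x_m}|\xi\rangle+2\|\Psi-\xi\|^2.$$
Apply Lemmas 15 and 14 to the first term, and use $\sum_yw_y=q^n$. This gives
$$P_{\rm suc}\le2q^{4t_n}K/M+o(1).$$
If $P_{\rm suc}$ does not tend to zero, the rate bound follows on letting $\eta\to0$.

Finally, take $c=0$. The expansion of $\log q-C_{\rm stab}$ follows from this bound, from $C_{\rm stab}\ge C_{\rm PGM}$, and from $H(\pi)=P\log(1/P)+O(P)$ at fixed $q$. ∎
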